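\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ass}{Assumption}[section]
\newtheorem{Ex}{Example}[section]
\newtheorem{Rem}{Remark}[section]

\newcommand{\HH}{\mathbb{H}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1:}}

\begin{document}

\title[Reachable sets under nonlocal conditions]{Invariance and Rigidity of Reachable Sets for Fractional Order Systems with Nonlocal Conditions}
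\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Reachable set; nonlocal condition; Riemann--Liouville fractional derivative; hemivariational inequality; Mittag-Leffler function}
\subjclass[2020]{93B03, 93B05, 34A08, 34G25, 33E12}

\begin{abstract}
This paper asks whether the set of exactly reachable states of a Riemann--Liouville control system depends on its multipoint nonlocal condition. For a self-adjoint generator with eigenvalues $-\lambda_n$, a scalar control and an order $\frac12<\alpha<1$, the answer is decided by the series $\sum\lambda_n^{-1/(2-\alpha)}$. First, if the series converges, we prove that the reachable set is the same for all final times and all nonlocal conditions, resonant or not. A class of hemivariational inequalities has the same reachable set. Further, if the series diverges, we prove that the reachable set determines the final time and the nonlocal condition. In fact, a generic state reached under one nonlocal condition cannot be reached under any other, by any control, at any time. This is false for $\alpha=1$. Finally, we show that heat conduction in a rod falls under the first case and heat conduction in a rectangle under the second.
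\end{abstract}
\maketitle

\section{\textbf{Introduction}}

Hemivariational inequalities go back to Panagiotopoulos \cite{Pan} and describe systems whose energy is neither smooth nor convex. With a Riemann--Liouville derivative in time they also account for memory. The control theory of such equations deals mostly with approximate controllability. We refer to Liu and Li \cite{LL} for semilinear Riemann--Liouville systems, and to Jindal, Arora and Mohan \cite{JAM} for a recent result on hemivariational inequalities.

A multipoint nonlocal condition ties the initial datum to later values of the state; see Byszewski \cite{Bys}. Chen, Zhang and Li \cite{CZL} studied approximate controllability of fractional equations under such a condition. Gupta and Dabas \cite{GD} did so for Riemann--Liouville hemivariational inequalities with small nonlocal coefficients, and applied their result to a heat equation with one scalar control. Without smallness the problem can be resonant, and existence or uniqueness can fail; see Ruzhansky, Tokmagambetov and Torebek \cite{RTT}. These controllability results concern the closure of the reachable set. For the linear systems below, the closure is the whole space for every nonlocal condition (Remark \ref{rem:dense}), so it says nothing about the effect of the condition.

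For first order systems with a prescribed initial state, the reachable set itself has long been studied. Fattorini \cite{Fat} and Seidman \cite{Sei} gave conditions under which it is independent of time. Ervedoza, Le Balc'h and Tucsnak \cite{ELT} used it as a state space in order to treat perturbations. In the fractional case, Dzhrbashyan and Martirosyan \cite{DM} proved theorems of Paley--Wiener and M\"untz--Sz\'asz type connected with Mittag-Leffler functions, and Yang \cite{Yang} proposed a moment method based on these functions. L\"u and Zuazua \cite{LZ} and Chorfi, Et-tahri and Maniar \cite{CEM} found obstructions to null controllability. As far as we know, the following question has not been asked: \emph{does the nonlocal condition change which states can be reached, and can it be recovered from them?}

Let $\HH$ be a real separable Hilbert space and $\frac12<\alpha<1$. We study this question for the problem of \cite{GD},
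\begin{equation}\label{HVI}
\begin{cases}
\langle-{}^R\mathrm D^{\alpha}_{0,t}x(t)+Ax(t)+Bu(t),v\rangle+F^0(t,x(t);v)\ge0,\quad t\in J=[0,b],\ v\in\HH,\\
I^{1-\alpha}_{0,t}x(t)|_{t=0}=\sum_{k=1}^mc_kx(t_k).
\end{cases}
\end{equation}
Here $0<t_1<\dots<t_m<b$, the $c_k$ are nonzero real numbers, and $F^0$ is the Clarke directional derivative. As in the example of \cite{GD}, the control $u\in L^2(J)$ is scalar and $A$ is self-adjoint with eigenvalues $-\lambda_n$. No smallness is imposed on the $c_k$. Put
\[
\Lambda=\sum_{n=1}^\infty\lambda_n^{-1/(2-\alpha)}.
\]
For the linear system ($F=0$) we obtain a complete alternative. If $\Lambda<\infty$, the reachable set depends on none of $b,m,c_k,t_k$, and it is also unchanged by a class of nonsmooth terms $F$ (Theorem \ref{thm:inv}). If $\Lambda=\infty$, it determines all of $b,m,c_k,t_k$, and one generic reachable state already determines $m,c_k,t_k$. In that case, allowing more time can even make a reachable state unreachable (Theorem \ref{thm:rig}). The main new tool is a non-divisibility property of sums of Mittag-Leffler functions (Lemma \ref{lem:div}), which exponential sums do not have.

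\section{\textbf{Preliminaries}}

In this section we fix the setting and collect the facts used later. The letters $C,c$ denote positive constants that may change from line to line. The following assumption holds throughout.

\begin{Ass}\label{ass:AB}
There is an orthonormal basis $(e_n)$ of $\HH$ in which the self-adjoint operator $A$ is given by $Ae_n=-\lambda_ne_n$, with $0<\lambda_1<\lambda_2<\cdots\to\infty$. Moreover $Bu=u\beta$, where $\beta\in\HH$ and $\beta_n=\langle\beta,e_n\rangle\ne0$ for all $n$.
\end{Ass}

Let $E_{\alpha,\alpha}(z)=\sum_{j\ge0}z^j/\Gamma(\alpha j+\alpha)$, and put
\[
p(t,\lambda)=t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha),\qquad P(t)e_n=p(t,\lambda_n)e_n.
\]
Thus $P(t)$ is the operator $t^{\alpha-1}\mathcal T_\alpha(t)$ of \cite{GD,LL}. The Clarke subdifferential $\partial F(t,x)$ is the set of $f\in\HH$ with $\langle f,v\rangle\le F^0(t,x;v)$ for all $v$; see \cite{Cla}. As in \cite{GD}, we treat \eqref{HVI} through the inclusion ${}^R\mathrm D^\alpha_{0,t}x\in Ax+Bu+\partial F(t,x)$.

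We write $\cc=\{(t_k,c_k)\}_{k=1}^m$ for the nonlocal condition and put $t_0=0$. The value $m=0$, which means zero initial datum, is allowed. In a pair $(b,\cc)$ we always require $b>t_m$.

\begin{Def}
A \emph{mild solution} of \eqref{HVI} with control $u\in L^2(J)$ is a function
\[
x(t)=P(t)\xi+\int_0^tP(t-r)[\beta u(r)+f(r)]\dd r,\qquad 0<t\le b,
\]
such that $\xi=\sum_kc_kx(t_k)$, $f\in L^2(J,\HH)$ and $f(t)\in\partial F(t,x(t))$ a.e. The \emph{reachable set} $\RR_F(b,\cc)$ consists of the values $x(b)$ of all mild solutions for all controls. For $F=0$ we write $\RR(b,\cc)$.
\end{Def}

In our setting the smallness assumption of \cite{GD} reads
\begin{equation}\label{small}
\sum_{k=1}^m|c_k|t_k^{\alpha-1}<\Gamma(\alpha).
\end{equation}
When it holds, $\xi$ can be eliminated, and one obtains the Green function formula of that paper.

The next facts are classical; see \cite[Chapter 1]{Pod} and \cite[Chapter 4]{GKMR}. For $0<\varepsilon\le\pi/4$, let $\gamma_\varepsilon$ be the upward oriented contour formed by the rays $\arg s=\pm(\pi/2+\varepsilon)$.

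\begin{lem}\label{lem:ML}
\begin{enumerate}
\item[(i)] $E_{\alpha,\alpha}$ is entire of order $1/\alpha$, and $0<E_{\alpha,\alpha}(-r)\le1/\Gamma(\alpha)$ for $r\ge0$. If $\pi\alpha/2<\vartheta<\pi\alpha$, then, uniformly as $|z|\to\infty$,
\[
E_{\alpha,\alpha}(z)=\begin{cases}\alpha^{-1}z^{(1-\alpha)/\alpha}\exp(z^{1/\alpha})+O(|z|^{-2}),&|\arg z|\le\vartheta,\\ O(|z|^{-2}),&\vartheta\le|\arg z|\le\pi.\end{cases}
\]
\item[(ii)] The Laplace transform of $p(\cdot,\lambda)$ is $(s^\alpha+\lambda)^{-1}$, and
\begin{equation}\label{contour}
p(t,\lambda)=\frac1{2\pi i}\int_{\gamma_\varepsilon}\frac{e^{st}}{s^\alpha+\lambda}\dd s\qquad(t,\lambda>0).
\end{equation}
\item[(iii)] $\int_0^\infty r^{z-1}E_{\alpha,\alpha}(-r)\dd r=\pi/\big(\sin(\pi z)\,\Gamma(\alpha-\alpha z)\big)$ for $0<\re z<1$.
\end{enumerate}
\end{lem}

We use the notation
\[
\omega=\pi\Big(1-\frac\alpha2\Big),\quad\Sigma=\{\lambda\neq0:|\arg\lambda|<\omega\},\quad\kappa=\frac1{2-\alpha},\quad\nu=1-\frac1{2\alpha}\in\Big(0,\frac12\Big).
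\]
Part (i) and scaling give
\begin{equation}\label{pbound}
|p(t,\lambda)|\le C(t^{\alpha-1}+|\lambda|^{1/\alpha-1})\ \ (\lambda\in\Sigma),\qquad\|p(\cdot,\lambda)\|_{L^2(0,\infty)}=C\lambda^{-\nu}\ \ (\lambda>0).
\end{equation}
We also need two standard uniqueness principles. The variable $s$ is allowed to range over the Riemann surface of the logarithm.

\begin{lem}\label{lem:uniq}
\begin{enumerate}
\item[(i)] Let $\Lambda=\infty$. A holomorphic function on $\Sigma$ that is bounded by $C(1+|\lambda|)^N$ and vanishes at all but finitely many $\lambda_n$ is identically zero.
\item[(ii)] Let $\Psi$ be holomorphic and polynomially bounded in $\{|s|>r_0,\ |\arg s-\varphi|<\psi\}$, where $\psi>\pi/2$. If $\Psi(s)=O(e^{-c|s|})$ along one ray of this sector, then $\Psi\equiv0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The map $\lambda\mapsto\lambda^\kappa$ sends $\Sigma$ onto the right half-plane. Divide by a power of $1+\lambda^\kappa$ and apply the Blaschke condition.

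(ii) Put $w=(e^{-i\varphi}s)^{\pi/(2\psi)}$. For suitable $N$ and $a>0$, the function $w^{-N}\Psi$ is bounded in $\re w\ge a$. It decays faster than every exponential along a ray that cuts this half-plane into two angles smaller than $\pi$. By the Phragm\'en--Lindel\"of theorem, $e^{j(w-a)}w^{-N}\Psi$ is bounded in both angles for each $j\in\mathbb N$. It is therefore bounded by its supremum on $\re w=a$, which does not depend on $j$. Let $j\to\infty$.
\end{proof}

To $(b,\cc)$ and a control $u$ we attach the entire functions
\begin{gather*}
\Delta(\lambda)=1-\sum_{k=1}^mc_kp(t_k,\lambda),\qquad g_t(\lambda)=\int_0^tp(t-r,\lambda)u(r)\dd r,\\
h_u=\sum_{k=1}^mc_kg_{t_k},\qquad\Phi_u=\Delta g_b+p(b,\cdot)h_u.
\end{gather*}
They are polynomially bounded in $\Sigma$, by \eqref{pbound}. For $F=0$, a mild solution has coordinates $x_n(t)=p(t,\lambda_n)\xi_n+\beta_ng_t(\lambda_n)$. The nonlocal condition is the first of the identities
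\begin{equation}\label{modes}
\Delta(\lambda_n)\xi_n=\beta_nh_u(\lambda_n),\qquad\Delta(\lambda_n)x_n(b)=\beta_n\Phi_u(\lambda_n),
\end{equation}
and the second follows from it. We call $n$ \emph{resonant} if $\Delta(\lambda_n)=0$. Since $\Delta(\lambda_n)\to1$, there are finitely many such $n$. The linear problem is solvable exactly when $h_u(\lambda_n)=0$ for all resonant $n$. We then call $u$ \emph{admissible}.

\begin{Rem}\label{rem:dense}
The set $\RR(b,\cc)$ is always dense in $\HH$. Indeed, a control vanishing on $(0,t_m)$ gives a solution with $\xi=0$. Hence, if $z\perp\RR(b,\cc)$, then $\langle P(t)\beta,z\rangle=0$ for $0<t<b-t_m$. This function is analytic by \eqref{contour}, so it vanishes for all $t>0$. Its Laplace transform is $\sum\beta_nz_n/(s^\alpha+\lambda_n)$. Taking residues in the variable $s^\alpha$ gives $z=0$.
\end{Rem}

\section{\textbf{Invariance of the Reachable Set}}

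In this section we assume $\Lambda<\infty$. We begin by defining the operator
\[
Lv=\int_0^\infty P(t)\beta\,v(t)\dd t,\qquad v\in L^2(0,\infty),
\]
and its restriction $L_T$ to $L^2(0,T)$. By \eqref{pbound}, $L$ is bounded into $\HH$. Let $\XX$ be its range, with the norm $\|z\|_\XX=\min\{\|v\|_{L^2}:Lv=z\}$. This is a separable Hilbert space, continuously embedded in $\HH$. Following the idea of \cite{ELT}, we show that the equation can be solved inside $\XX$.

In the next two lemmas the spaces are complexified. Since $L$ commutes with conjugation, real states are reached by real controls. The proof of the first lemma is a Paley--Wiener theorem of the type found in \cite{DM}.

\begin{lem}\label{lem:mult}
We have $(I-A)^{-1}\beta\in\XX$. If $\phi$ is bounded and holomorphic in $\Sigma$, then the operator $\phi(-A):e_n\mapsto\phi(\lambda_n)e_n$ satisfies $\|\phi(-A)\|_{\mathcal L(\XX)}\le C\sup_\Sigma|\phi|$.
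\end{lem}

\begin{proof}
Put $\mathcal Ev(\lambda)=\int_0^\infty p(t,\lambda)v(t)\dd t$ for $\lambda>0$, so that $Lv=\sum\beta_n\mathcal Ev(\lambda_n)e_n$. Let $\mathcal H$ be the space of holomorphic functions $g$ on $\Sigma$ with
\[
\|g\|_{\mathcal H}^2=\sup_{|\varphi|<\omega}\int_0^\infty|g(re^{i\varphi})|^2r^{2\nu-1}\dd r<\infty.
\]
This space contains $1/(1+\lambda)$, and $\|\phi g\|_{\mathcal H}\le\sup|\phi|\,\|g\|_{\mathcal H}$. So it suffices to show that $\mathcal E$ is an isomorphism of $L^2(0,\infty)$ onto $\mathcal H$.

Put $V(w)=e^{-w/(2\alpha)}v(e^{-w/\alpha})$, so that $\|V\|^2_{L^2(\mathbb R)}=\alpha\|v\|^2_{L^2}$. A change of variables gives
\[
e^{\nu w}\mathcal Ev(e^w)=(k*V)(w),\qquad k(w)=\alpha^{-1}e^{\nu w}E_{\alpha,\alpha}(-e^w)\in L^1(\mathbb R).
\]
By Lemma \ref{lem:ML}(iii) and the identity $|\Gamma(\frac12+iy)|^2=\pi/\cosh\pi y$,
\[
|\widehat k(\sigma)|=\frac{\pi}{\alpha\,|\sin\pi(\nu-i\sigma)|\,|\Gamma(\frac12+i\alpha\sigma)|}\asymp e^{-\omega|\sigma|}\qquad(\sigma\in\mathbb R).
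\]
By the Paley--Wiener theorem for a strip, a function $g$ on $(0,\infty)$ extends to an element of $\mathcal H$ exactly when the Fourier transform of $e^{\nu w}g(e^w)$ belongs to $e^{-\omega|\sigma|}L^2(\mathbb R)$, and the norms are equivalent. This proves the claim.
\end{proof}

For $\alpha=1$, part (iii) below is the dual form of a theorem of Schwartz \cite{Sch} on exponential sums.

\begin{lem}\label{lem:X}
\begin{enumerate}
\item[(i)] Every $e_n$ belongs to $\XX$.
\item[(ii)] For $t>0$, the operator $P(t)$ is compact on $\XX$ and norm continuous in $t$. Moreover,
\[
\|P(t)\|_{\mathcal L(\XX)}\le Ct^{\alpha/2-1}\log(2/t),\qquad0<t\le1.
\]
\item[(iii)] For every $T>0$, the operator $L_T$ maps $L^2(0,T)$ onto $\XX$.
\end{enumerate}
\end{lem}

\begin{proof}
For $N\ge0$ put $\Lambda_N=\sum_{n>N}\lambda_n^{-\kappa}$ and
\[
\BB_N(\lambda)=\prod_{n>N}\frac{\lambda_n^\kappa-\lambda^\kappa}{\lambda_n^\kappa+\lambda^\kappa},\qquad\BB=\BB_0.
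\]
These Blaschke products are continuous and bounded by $1$ on $\overline\Sigma$. Let $\BB^{(n)}$ be $\BB$ without its $n$th factor. Then
\begin{equation}\label{en}
\BB^{(n)}(-A)(I-A)^{-1}\beta=\frac{\beta_n\BB^{(n)}(\lambda_n)}{1+\lambda_n}\,e_n
\end{equation}
is a nonzero element of $\XX$, which proves (i). We divide the rest of the proof into steps.

\step{1} \emph{$A^{-1}$ is compact on $\XX$.}

The $n$th factor of $\BB$ differs from $1$ by at most $2|\lambda|^\kappa\lambda_n^{-\kappa}$. Hence $|1-\BB_N(\lambda)|\le2\min(1,\Lambda_N|\lambda|^\kappa)$. Since $1/\kappa<2$, the function $\psi_N=(1-\BB_N)^2/\lambda$ satisfies $|\psi_N|\le4\Lambda_N^{1/\kappa}$ in $\Sigma$. Also $\psi_N(\lambda_n)=1/\lambda_n$ for $n>N$. By Lemma \ref{lem:mult}, $-A^{-1}=\psi_0(-A)$ is bounded on $\XX$. It differs by an operator of finite rank from $\psi_N(-A)$, whose norm tends to zero.

\step{2} \emph{Resolvent estimate.}

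Let $s\in\gamma_\varepsilon$, $r=|s|>0$, $\mu=-s^\alpha$ and $\theta=\alpha\kappa<1$. Then $|\arg\mu|=\omega-\alpha\varepsilon$. The point $\zeta=\mu^\kappa$ has modulus $r^\theta$ and $|\arg\zeta|=\pi/2-\theta\varepsilon$. For $a>0$ we have $|a-\zeta|^2\ge a^2/2$, and so
\[
\Big|\frac{a+\zeta}{a-\zeta}\Big|^2=1+\frac{4a\re\zeta}{|a-\zeta|^2}\le1+\frac{8\varepsilon r^\theta}a.
\]
Therefore $|\BB(\mu)|^{-1}\le\exp(4\Lambda\varepsilon r^\theta)$. As in the usual formula for the resolvent of a model operator, put
\[
\phi_s(\lambda)=\frac{1-\BB(\lambda)/\BB(\mu)}{\lambda-\mu}.
\]
This function is bounded and holomorphic in $\Sigma$, and $\phi_s(-A)=(s^\alpha-A)^{-1}$. At a boundary point $\lambda=\rho^\alpha e^{\pm i\omega}$ we have $|\lambda-\mu|\ge\max(|\rho^\alpha-r^\alpha|,r^\alpha\sin\alpha\varepsilon)$. Hence, with $C$ independent of $\varepsilon$,
\begin{equation}\label{phis}
|\phi_s(\rho^\alpha e^{\pm i\omega})|\le\frac{C\exp(4\Lambda\varepsilon r^\theta)}{|\rho^\alpha-r^\alpha|+\varepsilon r^\alpha}.
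\end{equation}
For small $|s|$, the resolvent is bounded on $\XX$ by Step 1 and a Neumann series. For the other $s$ we use \eqref{phis}, the maximum principle and Lemma \ref{lem:mult}. We also have
\[
(s^\alpha-A)^{-1}\beta=\big[I+(1-s^\alpha)(s^\alpha-A)^{-1}\big](I-A)^{-1}\beta.
\]
Together these facts give
\begin{equation}\label{res}
\|(s^\alpha-A)^{-1}\|_{\mathcal L(\XX)}+\|(s^\alpha-A)^{-1}\beta\|_\XX\le C\exp(C|s|^\theta),\qquad s\in\gamma_{\pi/4}.
\end{equation}
By Step 1 and the resolvent identity, these resolvents are compact on $\XX$ and continuous in $s$.

\step{3} \emph{Proof of} (ii).

By \eqref{contour} and \eqref{res}, $P(t)=\frac1{2\pi i}\int_{\gamma_{\pi/4}}e^{st}(s^\alpha-A)^{-1}\dd s$, with convergence in $\mathcal L(\XX)$. So $P(t)$ is compact and norm continuous.

For $0<t\le1$, choose $\varepsilon=\frac\pi4t^{\theta/(1-\theta)}$ and $r_t=4/(\varepsilon t)$. Since $\sup_{r>0}(4\Lambda r^\theta-tr/4)\le Ct^{-\theta/(1-\theta)}$ and $\sin\varepsilon\ge\varepsilon/2$, we have
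\[
|e^{st}|\exp(4\Lambda\varepsilon r^\theta)\le Ce^{-r/r_t}\qquad(s\in\gamma_\varepsilon).
\]
By \eqref{phis}, the integral $M_t=\frac1{2\pi i}\int_{\gamma_\varepsilon}e^{st}\phi_s\dd s$ converges in the supremum norm on $\overline\Sigma$. It satisfies $M_t(-A)=P(t)$ and
\[
|M_t(\rho^\alpha e^{\pm i\omega})|\le C\int_0^\infty\frac{e^{-r/r_t}\dd r}{|\rho^\alpha-r^\alpha|+\varepsilon r^\alpha}.
\]
Outside $[\rho/2,2\rho]$ the denominator is at least $cr^\alpha$, so this part is at most $Cr_t^{1-\alpha}$. On that interval the denominator is at least $c\rho^{\alpha-1}(|\rho-r|+\varepsilon\rho)$, so this part is at most
\[
C\rho^{1-\alpha}e^{-\rho/(2r_t)}\log(2/\varepsilon)\le Cr_t^{1-\alpha}\log(2/\varepsilon).
\]
Finally $r_t^{1-\alpha}=Ct^{\alpha/2-1}$, because $(1-\alpha)/(1-\theta)=1-\alpha/2$. The maximum principle and Lemma \ref{lem:mult} give (ii).

\step{4} \emph{Proof of} (iii).

By \eqref{contour} and \eqref{res}, $t\mapsto P(t)\beta$ is analytic from $(0,\infty)$ into $\XX$, and $\|P(t)\beta\|_\XX=O(1/t)$ as $t\to\infty$. Thus $v\mapsto L(\mathbf 1_{(T,\infty)}v)$ is a Hilbert--Schmidt operator into $\XX$. A compact perturbation of a surjection has closed range, so the range of $L_T$ is closed in $\XX$.

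Let $z\in\XX$ be orthogonal in $\XX$ to this range. Then $\langle P(t)\beta,z\rangle_\XX=0$ on $(0,T)$, and by analyticity on $(0,\infty)$. So $z$ is orthogonal to $Lv$ for all $v\in C_c(0,\infty)$. These vectors are dense in $\XX$, whence $z=0$.
\end{proof}

For the hemivariational inequality we need the following hypotheses. They hold trivially for $F=0$.

\begin{Ass}\label{ass:F}
\begin{enumerate}
\item[(H1)] $F(\cdot,x)$ is measurable for each $x$, and $F(t,\cdot)$ is locally Lipschitz on $\HH$ for each $t$.
\item[(H2)] There is $M>0$ such that $\partial F(t,x)\subset\{z\in\XX:\|z\|_\XX\le M\}$ for all $(t,x)\in J\times\HH$.
\end{enumerate}
\end{Ass}

\begin{theorem}\label{thm:inv}
Let $\Lambda<\infty$ and let Assumption \ref{ass:F} hold. Then, for every nonlocal condition $\cc$ and every $b>t_m$,
\[
\RR_F(b,\cc)=\RR(b,\cc)=\XX.
\]
\end{theorem}

\begin{proof}
It suffices to treat $\RR_F(b,\cc)$. Put $Wf(t)=\int_0^tP(t-r)f(r)\dd r$ and
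\[
\mathcal Q=\{f\in L^2(J,\XX):\|f(t)\|_\XX\le M\text{ a.e.}\}.
\]
In the weak topology, $\mathcal Q$ is convex, compact and metrizable. The coordinate functionals span a dense subspace of $\XX^*$. So, by Pettis' theorem, an $\XX$-valued function that is measurable in $\HH$ is measurable in $\XX$. Every measurable selection of $\partial F(\cdot,x(\cdot))$ therefore lies in $\mathcal Q$.

By Lemma \ref{lem:X}(ii), $\|P(\cdot)\|_{\mathcal L(\XX)}\in L^1(J)$. Hence, for each $t$, the map $f\mapsto Wf(t)$ is weakly continuous from $\mathcal Q$ into $\XX$. Also $W(\beta u)(t)=L_t(u(t-\cdot))\in\XX$.

\step{1} $\RR_F(b,\cc)\subset\XX$.

Let $x$ be a mild solution, $w=W(\beta u+f)$ and $K=\sum c_kP(t_k)$. Then $(I-K)\xi=\sum c_kw(t_k)\in\XX$. Let $\Pi$ be the orthogonal projection of $\HH$ onto the span of the resonant $e_n$. By Lemma \ref{lem:X}, $\Pi\HH\subset\XX$ and $K-\Pi$ is compact on $\XX$.

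The operator $I-K+\Pi$ is diagonal with nonzero entries, so it is injective on $\HH$. By the Fredholm alternative it maps $\XX$ onto $\XX$. Since $(I-K+\Pi)\xi\in\XX$, it follows that $\xi\in\XX$. Thus $x(b)=P(b)\xi+w(b)\in\XX$.

\step{2} \emph{Construction of a control for a fixed $f\in\mathcal Q$.}

Fix $z\in\XX$. Put $t_{m+1}=b$, $z_{m+1}=z$, and $z_k=0$ for $k\le m$. By Lemma \ref{lem:X}(iii), $L_{t_k-t_{k-1}}$ has a bounded right inverse $Y_k$ on $\XX$. Define $u_f$ successively on the intervals $(t_{k-1},t_k)$, $1\le k\le m+1$, by
\[
u_f(t_k-\cdot)=Y_k\Big(z_k-Wf(t_k)-\int_0^{t_{k-1}}P(t_k-r)\beta u_f(r)\dd r\Big).
\]
Then $x_f=W(\beta u_f+f)$ satisfies $x_f(t_k)=0$ for $k\le m$, and $x_f(b)=z$. In particular, it satisfies the nonlocal condition with $\xi=0$.

The map $f\mapsto u_f$ is weakly continuous into $L^2(J)$. For each $t$, the map $g\mapsto Wg(t)$ is compact from $L^2(J,\HH)$ to $\HH$, because $\|p(\cdot,\lambda_n)\|_{L^2}\to0$. Hence $f_j\rightharpoonup f$ in $\mathcal Q$ implies $x_{f_j}(t)\to x_f(t)$ in $\HH$ for every $t$.

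\step{3} $\XX\subset\RR_F(b,\cc)$.

Let $\mathcal N(f)\subset\mathcal Q$ be the set of measurable selections of $\partial F(\cdot,x_f(\cdot))$. It is convex. It is nonempty by the measurable selection theorem, because the support function $F^0(t,x_f(t);v)$ is measurable in $t$ and $\HH$ is separable.

Suppose that $f_j\rightharpoonup f$, $g_j\rightharpoonup g$ and $g_j\in\mathcal N(f_j)$. The function $F^0(t,\cdot;v)$ is upper semicontinuous \cite{Cla} and bounded by $CM\|v\|$. By Step 2 and Fatou's lemma,
\[
\int_E\langle g(t),v\rangle\dd t\le\limsup_j\int_EF^0(t,x_{f_j}(t);v)\dd t\le\int_EF^0(t,x_f(t);v)\dd t
\]
for all measurable $E\subset J$ and $v\in\HH$. Letting $v$ run through a countable dense set gives $g\in\mathcal N(f)$. So $\mathcal N$ has a closed graph, and the Kakutani--Fan--Glicksberg theorem yields $f\in\mathcal N(f)$. Then $x_f$ is a mild solution with $x_f(b)=z$.
\end{proof}

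\section{\textbf{Rigidity Results}}

In this section we treat the case $\Lambda=\infty$. We compare $(b,\cc)$ with a second pair $(\tilde b,\tilde\cc)$, and mark the objects attached to it with a tilde. A function of $\lambda$ is also regarded as a function of $s$, through $\lambda=-s^\alpha$. Put $\eta=\alpha^{-1}s^{1-\alpha}$. By Lemma \ref{lem:ML}(i), for fixed $t>0$,
\begin{equation}\label{asym}
p(t,-s^\alpha)=\eta e^{ts}+O(|s|^{-2\alpha})\qquad(|s|\to\infty,\ |\arg s|\le3\pi/4).
\end{equation}

The next lemma does not involve $A$. The use of long division is borrowed from Ritt's theorem on quotients of exponential sums \cite{Ritt}. It separates the exponentials in \eqref{asym} from the remainders. We then continue the resulting identity past $\arg s=3\pi/2$, where the exponentials grow again while the Mittag-Leffler functions stay small.

\begin{lem}\label{lem:div}
Let $m\ge1$ and $b>t_m$. If the meromorphic function $p(b,\cdot)\tilde\Delta/\Delta$ has only finitely many poles in $\mathbb C$, then $\tilde\cc=\cc$.
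\end{lem}

\begin{proof}
Put $S(z)=\sum c_ke^{t_kz}$ and $\tilde S(z)=\sum\tilde c_ke^{\tilde t_kz}$. On the Riemann surface of the logarithm define the holomorphic functions
\[
y(s)=S(s)+\frac\Delta\eta,\qquad\tilde y(s)=\tilde S(s)+\frac{\tilde\Delta}\eta,\qquad y_b(s)=e^{bs}-\frac{p(b,-s^\alpha)}\eta.
\]
By \eqref{asym}, they are bounded in $V_0=\{|s|\ge r_0,\ |\arg s|\le3\pi/4\}$, where $r_0$ is large. With an independent variable $z\in\mathbb C$, let
\[
D(s,z)=y(s)-S(z),\qquad N(s,z)=\big(e^{bz}-y_b(s)\big)\big(\tilde y(s)-\tilde S(z)\big).
\]
Then $D(s,s)=\Delta/\eta$ and $N(s,s)=p(b,-s^\alpha)\tilde\Delta/\eta^2$.

\step{1} \emph{Division with remainder.}

For $\tau\ge t_m$ we have
\[
e^{\tau z}=c_m^{-1}e^{(\tau-t_m)z}\Big(y(s)-\sum_{k<m}c_ke^{t_kz}-D(s,z)\Big).
\]
Modulo $D$, this replaces the exponent $\tau$ by exponents in $[0,\tau-(t_m-t_{m-1})]$. After finitely many such replacements we obtain
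\[
N=QD+R.
\]
Here $Q$ and $R$ are finite sums of terms $a(s)e^{\tau z}$, in which $\tau\ge0$ and $a$ is a polynomial in $y,\tilde y,y_b$. All exponents in $R$ are smaller than $t_m$.

\step{2} \emph{The remainder vanishes.}

Consider
\[
\Psi(s)=\frac{R(s,s)}{D(s,s)}=\frac1\eta\,\frac{p(b,-s^\alpha)\tilde\Delta}{\Delta}-Q(s,s).
\]
By hypothesis, $p(b,\cdot)\tilde\Delta/\Delta$ becomes entire after multiplication by a polynomial. An entire quotient of entire functions of order at most $1/\alpha$ has order at most $1/\alpha$. So, for large $r_0$, the function $\Psi$ is holomorphic in $V_0$ and is $O(\exp|s|^{3/2})$ there.

For $|\arg s|\le\pi/4$ we have $D(s,s)\sim-c_me^{t_ms}$, so $\Psi$ decays exponentially. On the rays $\arg s=\pm3\pi/4$, the function $R(s,s)$ is bounded and $\Delta\to1$, so $\Psi=O(|s|^{1-\alpha})$. The two remaining angles have opening $\pi/2$. The Phragm\'en--Lindel\"of theorem thus gives $\Psi=O(|s|)$ in $V_0$, and Lemma \ref{lem:uniq}(ii) gives $\Psi\equiv0$.

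Write $R=\sum_ja_j(s)e^{\tau_jz}$ with distinct exponents. We have shown that $\sum_ja_j(s)e^{\tau_js}=0$, and each $a_j$ is bounded in $V_0$. The coefficient with the largest exponent therefore decays exponentially on the positive axis. It vanishes by Lemma \ref{lem:uniq}(ii). Inductively all $a_j$ vanish in $V_0$, and hence on the whole Riemann surface. Consequently, for all $s$ and $z$,
\begin{equation}\label{impl}
D(s,z)=0\quad\Longrightarrow\quad N(s,z)=0.
\end{equation}

\step{3} \emph{Continuation past $\arg s=3\pi/2$.}

Since $\alpha<1$, there is $\delta\in(0,\pi/2)$ with $\alpha(2\pi+3\delta)<2\pi$. Let
\[
V_1=\{|s|\ge r_0,\ \pi/2+\delta\le\arg s\le3\pi/2+2\delta\}.
\]
This sector has opening $\pi+\delta$. In it, $\arg s^\alpha$ lies between $\alpha(\pi/2+\delta)$ and $2\pi-\alpha(\pi/2+\delta)$. Lemma \ref{lem:ML}(i) gives, uniformly as $s\to\infty$ in $V_1$,
\begin{equation}\label{V1}
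p(b,-s^\alpha)\to0,\qquad\Delta\to1,\qquad\tilde\Delta\to1.
\end{equation}
From now on let $s\to\infty$ along the interior ray $\arg s=3\pi/2+\delta$. There $\re s=|s|\sin\delta\to+\infty$. Locally uniformly in $\zeta\in\mathbb C$,
\[
\frac{S(s+\zeta)-S(s)-\Delta/\eta}{c_me^{t_ms}}\longrightarrow e^{t_m\zeta}-1.
\]
By Hurwitz's theorem there is $\zeta=\zeta(s)\to0$ such that
\begin{equation}\label{zeta}
\eta\,[S(s+\zeta)-S(s)]=\Delta,
\end{equation}
that is, $D(s,s+\zeta)=0$.

Let $G$ be any nonzero finite exponential sum with constant coefficients and positive exponents, and let $ae^{\tau z}$ be its term of largest exponent. Then $G(s+\zeta)-G(s)\sim a\tau e^{\tau s}\zeta$. Comparing with the case $G=S$ and using \eqref{zeta}, we get
\begin{equation}\label{G}
\eta\,[G(s+\zeta)-G(s)]\sim\frac{a\tau}{c_mt_m}\,e^{(\tau-t_m)s}.
\end{equation}

\step{4} \emph{Conclusion.}

By \eqref{impl}, $N(s,s+\zeta)=0$. The first factor of $N(s,s+\zeta)$, multiplied by $\eta$, equals
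\[
\eta\,[e^{b(s+\zeta)}-e^{bs}]+p(b,-s^\alpha).
\]
This tends to infinity by \eqref{V1} and \eqref{G}, since $b>t_m$. So the second factor vanishes for large $|s|$, which means that $\eta[\tilde S(s+\zeta)-\tilde S(s)]=\tilde\Delta$. Subtracting \eqref{zeta} and putting $G=\tilde S-S$, we find
\[
\eta\,[G(s+\zeta)-G(s)]=\tilde\Delta-\Delta.
\]
Suppose $G\not\equiv0$. The right side tends to zero, so $\tau<t_m$ in \eqref{G}. Then $\tilde\Delta-\Delta$ is bounded in $V_1$, decays exponentially along an interior ray, and is not identically zero. This contradicts Lemma \ref{lem:uniq}(ii). Hence $\tilde S=S$, that is, $\tilde\cc=\cc$.
\end{proof}

A control vanishing on $(0,t_m)$ cannot reveal the nonlocal condition, so some controls have to be excluded.

\begin{Def}
Let $m\ge1$. A control $u$ is \emph{generic} if $h_u$ and $\Delta$ have only finitely many common zeros in $\mathbb C$.
\end{Def}

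\begin{lem}\label{lem:gen}
Let $m\ge1$. Generic admissible controls exist. In the Hilbert space of admissible controls, the others lie in a countable union of proper closed subspaces. If \eqref{small} holds, then every control is admissible and $u(t)=t^{\alpha-1}$ is generic.
\end{lem}

\begin{proof}
For $u=p(\cdot,\mu)$, the Laplace transform gives $g_t(\lambda)=(p(t,\mu)-p(t,\lambda))/(\lambda-\mu)$, and so
\[
h_u(\lambda)=\frac{\Delta(\lambda)-\Delta(\mu)}{\lambda-\mu}.
\]
Suppose there are $d$ resonant indices. Choose distinct $\mu_0,\dots,\mu_d\ge0$ that are not zeros of $\Delta$, and let $u=\sum_ja_jp(\cdot,\mu_j)$. At the zeros of $\Delta$, the function $h_u$ agrees with the rational function
\[
q(\lambda)=-\sum_{j=0}^d\frac{a_j\Delta(\mu_j)}{\lambda-\mu_j}.
\]
We can choose real $a_j$, not all zero, so that $q$ vanishes at the $d$ resonant eigenvalues. Then $u$ is admissible. It is generic because $q\not\equiv0$.

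An admissible control $v$ that is not generic satisfies $h_v(\mu)=0$ at some zero $\mu$ of $\Delta$ with $q(\mu)\ne0$. Each of these countably many equations defines a proper closed subspace.

Under \eqref{small} we have $\Delta>0$ on $[0,\infty)$. Then $d=0$, and we may take $\mu_0=0$.
\end{proof}

\begin{theorem}\label{thm:rig}
Let $\Lambda=\infty$ and $F=0$.
\begin{enumerate}
\item[(i)] Let $m\ge1$, and let $x$ be a mild solution for $(b,\cc)$ with a generic control. If $x(b)\in\RR(\tilde b,\tilde\cc)$ for some pair $(\tilde b,\tilde\cc)$, then $\tilde\cc=\cc$. In particular, $\RR(b,\cc)\subset\RR(\tilde b,\tilde\cc)$ implies $\tilde\cc=\cc$.
\item[(ii)] Let $m\ge0$. If $\RR(b,\cc)\subset\RR(\tilde b,\cc)$, then $b\le\tilde b$.
\item[(iii)] Let $m\ge1$ and $t_m<b<\frac{1+\alpha}{1-\alpha}\,t_1$. If $\RR(b,\cc)\subset\RR(\tilde b,\cc)$, then $\tilde b=b$.
\end{enumerate}
\end{theorem}

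\begin{proof}
Suppose that controls $u$ and $\tilde u$ lead to the same state in the two systems. By \eqref{modes}, and since $\beta_n\ne0$, the function $\tilde\Delta\Phi_u-\Delta\tilde\Phi_{\tilde u}$ vanishes at every $\lambda_n$. By Lemma \ref{lem:uniq}(i),
\begin{equation}\label{ident}
\tilde\Delta\,\Phi_u=\Delta\,\tilde\Phi_{\tilde u}\quad\text{in }\mathbb C.
\end{equation}

\step{1} \emph{Proof of} (i).

By \eqref{ident}, the function $h_u\,p(b,\cdot)\tilde\Delta/\Delta=\tilde\Phi_{\tilde u}-\tilde\Delta g_b$ is entire. Every pole of $p(b,\cdot)\tilde\Delta/\Delta$ is therefore a common zero of $h_u$ and $\Delta$. There are finitely many of these, so Lemma \ref{lem:div} gives $\tilde\cc=\cc$. The last assertion of (i) follows from Lemma \ref{lem:gen}.

\step{2} \emph{Proof of} (ii).

Now \eqref{ident} reads $\Phi_u=\tilde\Phi_{\tilde u}$. We compare the growth of both sides as $s\to+\infty$. Lemma \ref{lem:ML}(i) and scaling give $|p(t,-s^\alpha)-\eta e^{ts}|\le Ct^{\alpha-1}$ for all $s,t>0$. Hence
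\[
\tilde g_t=\eta e^{ts}U_t+O(1),\qquad U_t=\int_0^te^{-sr}\tilde u(r)\dd r.
\]
Since $U_{\tilde b}-U_{t_k}=O(e^{-t_ks})$, we obtain
\begin{align*}
\tilde\Phi_{\tilde u}&=\tilde g_{\tilde b}+\sum_kc_k\big[p(\tilde b,\cdot)\tilde g_{t_k}-p(t_k,\cdot)\tilde g_{\tilde b}\big]\\
&=\eta^2\sum_kc_ke^{(\tilde b+t_k)s}(U_{t_k}-U_{\tilde b})+O(\eta e^{\tilde bs})=O(\eta^2e^{\tilde bs}).
\end{align*}
Take $u=\mathbf 1_{(t_m,b)}$. Then $h_u=0$, so $u$ is admissible, and
\[
\Phi_u=\Delta\cdot\big(\eta s^{-1}(e^{(b-t_m)s}-1)+O(1)\big).
\]
As $s^{-1}\log|\Delta|\to t_m$, we have $s^{-1}\log|\Phi_u|\to b$. Thus $b\le\tilde b$.

\step{3} \emph{Proof of} (iii).

By (ii), we only have to exclude $\tilde b>b$. Put $\sigma_j=(2\pi ij-(1-\alpha)\log j)/t_1$. By \eqref{asym}, locally uniformly in $z$ as $j\to\infty$,
\[
\Delta\big(-(\sigma_j+z)^\alpha\big)\longrightarrow1-\frac{c_1}\alpha\Big(\frac{2\pi i}{t_1}\Big)^{1-\alpha}e^{t_1z}.
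\]
By Hurwitz's theorem, $\Delta$ has zeros $\mu_j=-s_j^\alpha$ with $s_j=\sigma_j+O(1)$. At these points $|\eta e^{ts_j}|\asymp j^{(1-\alpha)(1-t/t_1)}$ for fixed $t$. The hypothesis on $b$ says that $(1-\alpha)(1-b/t_1)>-2\alpha$. So, by \eqref{asym}, $p(b,\mu_j)\ne0$ for large $j$, and
\[
|p(\tilde b,\mu_j)|\le\varepsilon_j|p(b,\mu_j)|\qquad\text{with }0<\varepsilon_j\to0.
\]

Both $h_u$ and admissibility depend only on the restriction of $u$ to $(0,t_m)$. Let $\mathcal U\subset L^2(0,t_m)$ be the space of admissible restrictions, and put $\ell_j(u)=h_u(\mu_j)$ on $\mathcal U$. Since a generic admissible control exists, $\ell_j\ne0$ for large $j$.

Given $u\in\mathcal U$, extend it by zero and choose $\tilde u$ leading to the same state. Evaluating $\Phi_u=\tilde\Phi_{\tilde u}$ at $\mu_j$ gives $p(b,\mu_j)h_u(\mu_j)=p(\tilde b,\mu_j)h_{\tilde u}(\mu_j)$. Hence
\[
|\ell_j(u)|\le\varepsilon_j\|\ell_j\|\,\|\tilde u\|_{L^2}.
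\]
The maps $\ell_j/(\varepsilon_j\|\ell_j\|)$ are thus pointwise bounded on $\mathcal U$, while their norms $1/\varepsilon_j$ tend to infinity. This contradicts the uniform boundedness principle.
\end{proof}

Theorems \ref{thm:inv} and \ref{thm:rig}(i),(ii) together answer the question of the introduction.

\begin{cor}\label{cor}
Under Assumption \ref{ass:AB}, the following are equivalent:
\begin{enumerate}
\item[(a)] $\sum_n\lambda_n^{-1/(2-\alpha)}<\infty$;
\item[(b)] $\RR(b,\cc)$ is the same for all pairs $(b,\cc)$;
\item[(c)] $\RR(b,\cc)=\RR(\tilde b,\tilde\cc)$ for some two distinct pairs.
\end{enumerate}
\end{cor}

\begin{Rem}
The proof of Theorem \ref{thm:rig}(i) needs \eqref{modes} only for large $n$. Its first assertion therefore also holds for \eqref{HVI}, with $\RR_F$ in place of $\RR$, if $F(t,x)$ depends on $x$ through a fixed finite set of coordinates.
\end{Rem}

\begin{Rem}
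Parts (i) and (iii) of Theorem \ref{thm:rig} have no analogue for $\alpha=1$, whatever the spectrum. Let $x'=Ax+Bu$ and $x(0)=c_1x(t_1)$. Extend $x$ and $u$ to $t<0$ by $x(t)=c_1x(t+t_1)$ and $u(t)=c_1u(t+t_1)$. The extension solves the same equation. Translating it in time gives, for all $\tilde b>b$,
\[
\RR(b,\{(t_1,c_1)\})\subset\RR(\tilde b,\{(t_1,c_1)\})\cap\RR(b+t_1,\{(2t_1,c_1^2)\}).
\]
\end{Rem}

\section{\textbf{Application}}

In this section we show that both cases occur for standard diffusion models.

\begin{Ex}
Consider heat conduction in a rod, as in \cite{GD}:
\[
\begin{cases}
{}^R\mathrm D^{3/4}_{0,t}x(t,y)=\partial_y^2x(t,y)+\beta(y)u(t)+f(t,y),&0<y<\pi,\\
x(t,0)=x(t,\pi)=0,\\
I^{1/4}_{0,t}x(t,y)|_{t=0}=\sum_{k=1}^mc_kx(t_k,y),
\end{cases}
\]
where $f(t)\in\partial F(x(t))$ and all sine coefficients of $\beta$ are nonzero. Here $\HH=L^2(0,\pi)$, $\lambda_n=n^2$ and $\Lambda=\sum n^{-8/5}<\infty$. For $F=0$, the reachable set is $\XX$ for all $b$, $c_k$ and $t_k$.

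For a nonsmooth example, suppose that $|\beta_n|\ge cn^{-N}$ for some $N$, as holds for $\beta(y)=\pi-y$. Let $j:\mathbb R\to\mathbb R$ be Lipschitz, let $\tau>0$, and put
\[
F(x)=\int_0^\pi j\big((e^{\tau A}x)(y)\big)\dd y.
\]
Splitting the sum at $k=2n$ gives
\[
\log\frac1{|\BB^{(n)}(\lambda_n)|}=\sum_{k\ne n}\log\frac{k^{8/5}+n^{8/5}}{|k^{8/5}-n^{8/5}|}\le Cn\log(n+1).
\]
By \eqref{en}, $\sum_ne^{-\tau n^2}\|e_n\|_\XX<\infty$. So $e^{\tau A}$ is bounded from $\HH$ into $\XX$. By Clarke's chain rule \cite{Cla}, $\partial F(x)$ lies in the image under $e^{\tau A}$ of a fixed ball of $\HH$, which gives (H2). By Theorem \ref{thm:inv}, the hemivariational inequality reaches exactly the states of $\XX$, even at resonance.
\end{Ex}

\begin{Ex}
Consider the same linear equation on the rectangle $(0,\pi)\times(0,2^{-1/4}\pi)$, with Dirichlet conditions and all $\beta_n\ne0$. The eigenvalues $k^2+\sqrt2\,l^2$ are simple and $\lambda_n\asymp n$, so $\Lambda=\infty$.

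Suppose that $m\ge1$ and that \eqref{small} holds. Then the state produced at time $b$ by $u(t)=t^{-1/4}$ is not reachable under any other nonlocal condition, nor from zero initial datum. If $t_m<b<7t_1$, then for each $\tilde b>b$ some state is reachable at time $b$ but not at time $\tilde b$.
\end{Ex}

\begin{Ex}
Let $-A$ be the square of the Dirichlet Laplacian on $(0,\pi)\times(0,2^{-1/4}\pi)\times(0,3^{-1/4}\pi)$, and let all $\beta_n\ne0$. The eigenvalues are simple and $\lambda_n\asymp n^{4/3}$. So the reachable set is independent of $(b,\cc)$ for $\frac23<\alpha<1$, and it determines $(b,\cc)$ for $\frac12<\alpha\le\frac23$.
\end{Ex}

\section{\textbf{Conclusion}}

For a self-adjoint Riemann--Liouville system with one control, the reachable set is either independent of the final time and the nonlocal condition, or it determines both. The series $\sum\lambda_n^{-1/(2-\alpha)}$ decides between the two cases, with no smallness, non-resonance or spectral gap condition. The linear system is approximately controllable in both cases.

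Three points are not settled here. Hypothesis (H2) is a smoothing condition and does not cover pointwise nonsmooth laws. In the divergent case, we have not determined when $\RR(b,\cc)\subset\RR(\tilde b,\cc)$ for $\tilde b>b\ge\frac{1+\alpha}{1-\alpha}t_1$. Finally, the proof of rigidity uses that the control is scalar.

\end{document}
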